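# A Short Proof and the Exact Scope of Cost-sensitive Multiclass Risk Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Ávila Pires, Ghavamzadeh and Szepesvári (2013) state that the cost-sensitive loss of Lee, Lin and Wahba, built from a convex function $\varphi$, has the same calibration function as its binary counterpart. In the printed generality this statement is false. We prove it, with the calibration function unchanged, for every $\varphi$ for which it is true. These functions are described by an elementary condition and include all six examples of the original paper. The proof moves score from the predicted label to a cheapest label and then applies two inequalities. We also give the best replacement bound for the remaining $\varphi$, and we correct the integrated risk bound, whose printed form fails even for the hinge loss.

## 1. Introduction

Classifiers are usually trained with a convex surrogate loss and judged by the cost of their predictions. A *calibration function* connects the two: it says how small the excess surrogate loss must be to force the excess cost below $\varepsilon$. For two classes and a surrogate built from a convex $\varphi$, it is given by a one-dimensional minimization (Bartlett et al., 2006; Steinwart, 2007).

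The main theorem of Ávila Pires et al. (2013), henceforth AGS, is their Theorem 2.2. It asserts that the binary formula also serves for the loss of Lee et al. (2004), for any number of classes and any non-negative costs. Their argument describes the best score vectors among those that predict badly. It uses coordinate swaps, averaging, a truncation of $\varphi$ and a worst-case tie-breaking rule.

We give a proof that needs none of these steps. It compares the given score vector with one other vector and solves no optimization problem. Comparisons of this kind have been used before (see Section 5). What shortens the proof is that convexity lets us treat the two scores involved as equal, after which the move is matched directly with a move in the binary problem.

We do not prove the theorem under its printed hypotheses alone, because it has counterexamples. We add two hypotheses on $\varphi$ and show that both are necessary. Hence no correct proof of the statement can cover more functions $\varphi$.

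Section 2 contains the results, examples and counterexamples. Section 3 gives the short proof, Section 4 treats Simplex Coding, and Section 5 discusses earlier work. The converse results, which the short proof does not use, are proved in Appendix A.

## 2. Risk Bounds for Cost-sensitive Multiclass Classification

Let $X$ be a random input, and let $c(x,k)\ge0$ be the expected cost of giving label $k\in\{1,\dots,K\}$ to $x$. We take each $c(X,k)$ to be integrable. The risk of a measurable classifier $g$ and the optimal risk are
$$\mathcal R(g)=\mathbb E[c(X,g(X))],\qquad \mathcal R^*=\mathbb E\big[\min_k c(X,k)\big].$$

### 2.1. The Surrogate Loss of Lee et al. (2004)

Scores lie in $\mathcal C=\{t\in\mathbb R^K:\sum_k t_k=0\}$. Fix any measurable *maximum selector* $f$, meaning that $f(t)\in\operatorname{argmax}_k t_k$. A measurable scoring function $h$ with values in $\mathcal C$ then defines the classifier $f\circ h$. The surrogate loss and the excess surrogate risk are
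$$L_\varphi(x,t)=\sum_{k=1}^K c(x,k)\varphi(t_k),\qquad \mathcal E_\varphi(h)=\mathbb E\Big[L_\varphi(X,h(X))-\inf_{t\in\mathcal C}L_\varphi(X,t)\Big].$$
Like AGS, we assume that this infimum is finite almost surely. They also assume that it is attained by a measurable $h^*$. In that case $\mathcal E_\varphi(h)$ is the surrogate risk of $h$ minus that of $h^*$, whenever the latter is finite. We will not need attainment.

### 2.2. Risk Bounds

The following assumption of AGS is in force throughout.

**Assumption 2.1.** *The function $\varphi:\mathbb R\to\mathbb R$ is convex, and all its subgradients at $0$ are positive.*

For $0\le a\le b$, the binary calibration function is
$$\delta(a,b)=(a+b)\varphi(0)-\inf_{s\in\mathbb R}\{a\varphi(s)+b\varphi(-s)\}.$$
Whether it extends to more classes is decided by a condition that involves neither the costs nor $K$.

**Condition M (matching).** *For all $\theta\ge0$ and $s\ge0$ there is $q\ge0$ such that*
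$$\varphi(\theta+q)-\varphi(\theta)\le\varphi(s)-\varphi(0),\qquad \varphi(\theta-q)-\varphi(\theta)\le\varphi(-s)-\varphi(0).\tag{1}$$

For the usual losses, $q=s\varphi'(0)/\varphi'(\theta)$ works (Proposition 2.3).

**Theorem 2.1 (Risk bound).** *Under Condition M, every scoring function $h$ satisfies*
$$\delta\big(\mathcal R^*,\mathcal R(f\circ h)\big)\le\mathcal E_\varphi(h).$$
*In particular, for $\varepsilon>0$, if $\mathcal E_\varphi(h)<\delta(\mathcal R^*,\mathcal R^*+\varepsilon)$ then $\mathcal R(f\circ h)-\mathcal R^*<\varepsilon$.*

This follows from the pointwise theorem below. Given costs $0\le\rho_1\le\dots\le\rho_K$, write
$$L(t)=\sum_{k=1}^K\rho_k\varphi(t_k),\qquad \Delta(t)=L(t)-\inf_{t'\in\mathcal C}L(t').$$
Call the costs *admissible* if the infimum is finite. For $0<\varepsilon\le\rho_K-\rho_1$, let $j_\varepsilon=\min\{j:\rho_j\ge\rho_1+\varepsilon\}$. For larger $\varepsilon$ every label has excess cost below $\varepsilon$, so there is nothing to prove.

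Theorem 2.2 of AGS claims, for all admissible costs, all such $\varepsilon$ and all $t\in\mathcal C$, that $\delta(\rho_1,\rho_{j_\varepsilon})>0$ and
$$\Delta(t)<\delta(\rho_1,\rho_{j_\varepsilon})\quad\Longrightarrow\quad\rho_{f(t)}-\rho_1<\varepsilon.\tag{2}$$

**Theorem 2.2.** *The claim of AGS holds for a given $\varphi$ and all $K$ if and only if $\varphi$ satisfies Condition M and is differentiable at $0$. More precisely:*

1. *Under Condition M, for all admissible costs and all $t\in\mathcal C$, we have $\Delta(t)\ge\delta(\rho_1,\rho_{f(t)})$, and (2) holds.*
2. *We have $\delta(a,b)>0$ for all $0\le a<b$ if and only if $\varphi$ is differentiable at $0$.*
3. *If Condition M fails, then there are $K$, admissible costs, $\varepsilon$ and $t$ for which (2) fails with every maximum selector.*

*Proof of Theorem 2.1.* Fix $s\in\mathbb R$. By part 1 of Theorem 2.2, almost surely
$$L_\varphi(X,h(X))-\inf_{t\in\mathcal C} L_\varphi(X,t)\ \ge\ c(X,f(h(X)))\,[\varphi(0)-\varphi(-s)]-\big(\min_k c(X,k)\big)[\varphi(s)-\varphi(0)].$$
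The right side is linear in the costs. Taking expectations and then the supremum over $s$ gives the inequality. The implication follows because $\delta(a,b)$ is non-decreasing in $b$ (Lemma 3.1). ∎

Table 1 lists the six examples of AGS. The last column is computed in Appendix B.

| $\varphi(s)$ | $r=\varphi'(0)/\varphi'(\theta)$ | $\delta(a,b)$ for $0\le a<b$ |
|---|---|---|
| $(1+s)_+$ and $\lvert1+s\rvert$ | $1$ | $b-a$ |
| $(1+s)^2$ and $[(1+s)_+]^2$ | $1/(1+\theta)$ | $(b-a)^2/(a+b)$ |
| $e^s$ | $e^{-\theta}$ | $(\sqrt b-\sqrt a)^2$ |
| $\ln(1+e^s)$ | $(1+e^{-\theta})/2$ | $a\ln\frac{2a}{a+b}+b\ln\frac{2b}{a+b}$ |

*Table 1. Step ratios and calibration functions, with $0\ln0=0$.*

**Proposition 2.3.** *The six functions in Table 1 satisfy Condition M with $q=rs$. As they are differentiable at $0$, the full claim of AGS holds for them.*

*Proof.* In each case $0<r\le1$. It suffices to show, for every $v\in\mathbb R$, that
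$$\varphi(\theta+rv)-\varphi(\theta)\le\varphi(v)-\varphi(0).\tag{3}$$

- *Hinge and absolute value.* Here (3) reads $\varphi(\theta+v)-\varphi(v)\le\theta$, and $\varphi$ is 1-Lipschitz.
- *Square.* Here (3) reads $2v+r^2v^2\le2v+v^2$.
- *Truncated square.* For $v\ge-1$ this is the previous case. For $v\le-1$, the right side is constant and the left side is non-decreasing.
- *Exponential.* Here (3) reads $e^{rv}-1\le r(e^v-1)$, which holds by convexity.
- *Logistic.* Here (3) reads $\ln\big(1+\frac{e^{rv}-1}{2r}\big)\le\ln\big(1+\frac{e^v-1}{2}\big)$, which is the previous inequality again. ∎

More generally, Condition M holds whenever $1/\varphi'$ is convex on the interval where $\varphi$ increases (Proposition B.1).

### 2.3. Counterexamples to the Printed Statements

Each example satisfies all the hypotheses of the statement it refutes.

**Example 2.4 (The implication).** Let $\varphi(s)=(1+s)_++(s-\frac12)_+$ and $\rho=(2,3,4)$. At $t^*=(\frac12,\frac12,-1)$ we have $3\in\rho_k\partial\varphi(t_k^*)$ for each $k$. Thus, for all $t\in\mathcal C$,
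$$L(t)\ge L(t^*)+3\sum_k(t_k-t_k^*)=L(t^*)=7.5.$$
The vector $t=(0.4,0.6,-1)$ selects label 2 and has $\Delta(t)=7.9-7.5=0.4$. Taking $s=\frac12$ in the definition of $\delta$ gives $\delta(2,3)\ge0.5$. So (2) fails for $\varepsilon=1$.

After scaling by $2/9$, these costs are $1-p_k$ with $p=(5,3,1)/9$, so the failure occurs in ordinary classification too. Smoothness does not prevent it. Convolving $\varphi$ with a narrow Gaussian preserves the hypotheses and changes $\varphi$ uniformly by at most $1/300$. This moves the numbers $0.4$ and $0.5$ by at most $18/300$ and $10/300$, which does not close the gap.

**Example 2.5 (Positivity).** For $\varphi(s)=(1+s)_++s_+$, the function $\varphi(s)+2\varphi(-s)$ has the subgradient $0$ at $s=0$. Hence $\delta(1,2)=0$.

**Example 2.6 (Integration).** Theorem 2.1 of AGS takes as its threshold for $\mathcal E_\varphi(h)$ the expectation of the pointwise threshold in (2). Take the hinge loss, $K=2$, $X$ uniform on two points, and costs $(0,1)$ at both. For $\varepsilon=\frac14$ their threshold is $\delta(0,1)=1$. Let $h$ equal $(1,-1)$ at one point and $(-\frac12,\frac12)$ at the other. Then $\mathcal E_\varphi(h)=\frac34<1$, but $\mathcal R(f\circ h)-\mathcal R^*=\frac12>\varepsilon$. This is why our Theorem 2.1 has a different threshold.

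## 3. Proof of Theorem 2.2

Suppose that two labels, of costs $a,b\ge0$, both have score $\theta\ge0$. Moving an amount $s$ of score from the second to the first lowers the loss by
$$P_\theta(s)=b\,[\varphi(\theta)-\varphi(\theta-s)]-a\,[\varphi(\theta+s)-\varphi(\theta)].$$
For $a\le b$, put $\delta_\theta(a,b)=\sup_{s\in\mathbb R}P_\theta(s)$, so that $\delta_0=\delta$.

**Lemma 3.1.** *The supremum may be restricted to $s\ge0$. Also, $\delta_\theta(a,a)=0$, and $\delta_\theta(a,b)$ is non-decreasing in $b$.*

*Proof.* Any $z\in\partial\varphi(\theta)$ is positive, and the subgradient inequality gives, for all $a,b\ge0$,
$$P_\theta(s)\le(b-a)zs.\tag{4}$$
Since $P_\theta(0)=0$, the first two claims follow. If $s\ge0$ and $P_\theta(s)>0$, then the second bracket in $P_\theta(s)$ is non-negative, so the first is positive. Raising $b$ therefore raises $P_\theta(s)$. ∎

*Proof of Theorem 2.2, part 1.* Put $j=f(t)$, $a=\rho_1$, $b=\rho_j$ and $\theta=t_j$. As $\theta$ is the largest coordinate of a vector with sum zero, $\theta\ge0$ and $\theta\ge t_1$. We may assume $j\ne1$, since $\delta(a,a)=0$.

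Given $s\ge0$, take $q$ from (1). Subtract $q$ from $t_j$ and add it to $t_1$. The new vector lies in $\mathcal C$, so
$$\begin{aligned}
\Delta(t)&\ge b\,[\varphi(\theta)-\varphi(\theta-q)]-a\,[\varphi(t_1+q)-\varphi(t_1)]\\
&\ge b\,[\varphi(\theta)-\varphi(\theta-q)]-a\,[\varphi(\theta+q)-\varphi(\theta)]\\
&\ge b\,[\varphi(0)-\varphi(-s)]-a\,[\varphi(s)-\varphi(0)].
\end{aligned}\tag{5}$$
The second line holds because $t_1\le\theta$ and the increments of a convex function are non-decreasing. The third line is (1). The supremum over $s\ge0$ gives $\Delta(t)\ge\delta(\rho_1,\rho_j)$.

If $\rho_j-\rho_1\ge\varepsilon$, then $\rho_j\ge\rho_{j_\varepsilon}$, so $\Delta(t)\ge\delta(\rho_1,\rho_{j_\varepsilon})$ by Lemma 3.1. This is the contrapositive of (2). ∎

*Proof of part 2.* If $\varphi$ is differentiable at $0$, then $P_0(0)=0$ and $P_0'(0)=(b-a)\varphi'(0)>0$, so $\delta(a,b)>0$. Otherwise, let $a<b$ be the left and right derivatives of $\varphi$ at $0$. Then $P_0(s)\le bas-abs=0$ for $s\ge0$. Hence $\delta(a,b)=0$, and in particular the costs $(a,b)$ are admissible. ∎

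This completes the proof of the claim of AGS for every $\varphi$ named in Theorem 2.2. Part 3, proved in Appendix A, shows that no other $\varphi$ can be added.

The first two lines of (5) do not use Condition M. For arbitrary $\varphi$, they give the best threshold that depends only on $\rho_1$ and $\rho_{j_\varepsilon}$.

**Proposition 3.2.** *Let $\delta_*(a,b)=\inf_{\theta\ge0}\delta_\theta(a,b)$. Under Assumption 2.1 alone, (2) holds for all admissible costs with $\delta_*$ in place of $\delta$. If a function $d$ satisfies $d(a,b)>\delta_*(a,b)$ for some $0\le a<b$, then (2) with $d$ in place of $\delta$ fails for some $K$, admissible costs, $\varepsilon$ and $t$, with every maximum selector.*

Lemma 3.6 of AGS asserts that $\delta_*=\delta$ always. Its proof treats a non-negative difference of two increasing functions as increasing. In Example 2.4, $\delta_{1/2}(2,3)=0<\delta(2,3)$.

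## 4. Calibration Functions for Simplex Coding Losses

Mroueh et al. (2012) remove the sum-to-zero constraint by writing the scores as $Qw$, with $w\in\mathbb R^{K-1}$. As AGS observed, this is a change of variables.

**Theorem 4.1.** *Let the columns of $Q\in\mathbb R^{K\times(K-1)}$ span $\mathcal C$. Then Theorems 2.1 and 2.2 and Proposition 3.2 hold for the loss $w\mapsto L(Qw)$ and the prediction $f(Qw)$.*

*Proof.* The map $w\mapsto Qw$ is a linear bijection onto $\mathcal C$. Substitute $t=Qw$. ∎

The rows of a simplex-coding matrix are unit vectors with pairwise inner products $-1/(K-1)$. Thus $QQ^\top=\frac K{K-1}(I-\frac1K\mathbf 1\mathbf 1^\top)$, whose range is $\mathcal C$. Since $Q$ and $QQ^\top$ have the same range, the theorem applies.

## 5. Related Work

The binary formula and the differentiability criterion in part 2 of Theorem 2.2 are due to Bartlett et al. (2006). Steinwart (2007) treats costs and the general theory of calibration functions. Our integration step is a two-variable form of the Jensen argument of Bartlett et al. The multiclass statement (2) and the six examples are those of AGS. The quantity $\delta_*$ also occurs in their work, near the end of the proof of their Lemma 3.7.

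Zhang (2004) proved consistency of the loss of Lee et al. assuming differentiability on a half-line. Tewari & Bartlett (2007) showed that a kink away from the origin can destroy consistency, and Example 2.4 is an instance of that phenomenon. Its $\varphi$ belongs to the "kink" family of Ávila Pires & Szepesvári (2016). That paper revisits the cost-insensitive case and reduces it to the binary case under a list of conditions to be checked for each loss. We therefore claim no priority for the observation that some further hypothesis is needed.

The closest proofs are those of Awasthi et al. (2022) and Mao et al. (2023) for "constrained losses"; see also Zhong (2025, Theorem 4.10). They perturb the scores of the predicted label and an optimal label, as does the last step of AGS, and the first line of (5) is the same idea. Their approach leads to a nested optimization over the scores and the size of the perturbation, which is then evaluated loss by loss. Mao et al. (2024) give bounds for constrained losses with general multi-label costs. Mao et al. (2025) retain the dependence on the top score for three particular losses.

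In (5), the second line eliminates one score for all convex $\varphi$ at once, and the third eliminates the other without evaluating an optimum. To our knowledge, Condition M, its necessity, and the criterion that $1/\varphi'$ be convex are new. The $\mathcal H$-consistency literature also treats restricted hypothesis classes, which we do not consider.

# Appendix

## A. Proofs of the Converse Results

*Proof of Proposition 3.2.* The first two lines of (5) hold for every $q\ge0$. Hence $\Delta(t)\ge\delta_\theta(\rho_1,\rho_{f(t)})$ with $\theta=\max_k t_k$, and Lemma 3.1 gives the first claim.

For the second claim, choose $\theta\ge0$ with $\delta_\theta(a,b)<d(a,b)$. In particular, $\delta_\theta(a,b)$ is finite. We list costs without sorting them. It suffices to find admissible costs $(a,b,\dots)$ with minimum $a$, and a vector $t\in\mathcal C$ such that
$$t_1=t_2=\max_k t_k,\qquad\Delta(t)\le\delta_\theta(a,b).$$
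Indeed, moving a little score from $t_1$ to $t_2$ makes $t_2$ the unique maximum, and keeps $\Delta(t)<d(a,b)$ by continuity. This violates the implication for $\varepsilon=b-a$.

If $\theta=0$, take the costs $(a,b)$ and $t=(0,0)$. Now let $\theta>0$, and define
$$H(m)=\inf_{x+y=m}\{a\varphi(x)+b\varphi(y)\}.$$
This function is convex and never $+\infty$, and $H(2\theta)=(a+b)\varphi(\theta)-\delta_\theta(a,b)$ is finite. So $H$ is finite everywhere and has a subgradient $\lambda$ at $2\theta$.

The left derivative $\varphi'_-$ is left-continuous and positive at $0$. Choose an integer $n\ge1$ so that $u=-2\theta/n$ has $z=\varphi'_-(u)>0$. Put $\kappa=\lambda/z$, and take $K=n+2$ labels with
$$\text{costs }(a,b,\kappa,\dots,\kappa),\qquad t=(\theta,\theta,u,\dots,u).$$

We first check that $\kappa\ge a$. The slopes of $\varphi$ on $[0,\infty)$ are at least $z$, so for $s\ge0$,
$$H(\theta)\le a\varphi(s)+b\varphi(\theta-s)\le a\varphi(\theta+s)+b\varphi(\theta-s)-az\theta.$$
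By Lemma 3.1, the infimum of the right side over $s\ge0$ is $H(2\theta)-az\theta$. Therefore $az\theta\le H(2\theta)-H(\theta)\le\lambda\theta$, which gives $\kappa\ge a$.

For any $t'\in\mathcal C$, the subgradient inequalities for $H$ and $\varphi$ now give
$$L(t')\ge H(t'_1+t'_2)+\kappa\sum_{k\ge3}\varphi(t'_k)\ge H(2\theta)+n\kappa\varphi(u)+\lambda\Big(\sum_k t'_k-2\theta-nu\Big).$$
The last term is zero. So the costs are admissible, and $\Delta(t)\le(a+b)\varphi(\theta)-H(2\theta)=\delta_\theta(a,b)$. ∎

If $\varphi$ is strictly increasing, we can take $n=1$, so three classes suffice.

*Proof of Theorem 2.2, part 3.* Suppose that no $q\ge0$ satisfies (1) for some $\theta,s\ge0$. Let $A(q)$ and $B(q)$ be the left side minus the right side in the first and second inequalities of (1). Both functions are convex and continuous. We have $\max\{A,B\}>0$ on $[0,\infty)$, and $A(q)\to\infty$ as $q\to\infty$. Hence $\max\{A,B\}\ge\gamma$ on $[0,\infty)$ for some $\gamma>0$.

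The convex set
$$\{(x,y):x\ge A(q)\text{ and }y\ge B(q)\text{ for some }q\ge0\}$$
is thus disjoint from the open quadrant $(-\infty,\gamma)^2$. A separating line gives $a,b\ge0$ with $a+b=1$ such that
$$P_0(s)-P_\theta(q)=aA(q)+bB(q)\ge\gamma\qquad\text{for all }q\ge0.$$
Setting $q=0$ gives $P_0(s)>0$, so $a<b$ by (4). Taking the supremum of $P_\theta(q)$ over $q\ge0$ then gives
$$\delta_*(a,b)\le\delta_\theta(a,b)\le P_0(s)-\gamma<\delta(a,b).$$
Apply Proposition 3.2 with $d=\delta$. ∎

## B. Calculations for the Examples

For the last column of Table 1, let $0\le a<b$ and $F(s)=a\varphi(s)+b\varphi(-s)$, so that $\delta(a,b)=F(0)-\inf F$.

- *Hinge and absolute value.* We have $F(s)\ge a[\varphi(s)+\varphi(-s)]\ge2a=F(1)$.
- *Both squares.* The derivative $F'$ vanishes at $s=(b-a)/(a+b)\in(0,1]$, where $F=4ab/(a+b)$.
- *Exponential.* For $a>0$, $F'$ vanishes at $s=\frac12\ln(b/a)$, where $F=2\sqrt{ab}$.
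- *Logistic.* For $a>0$, $F'$ vanishes at $s=\ln(b/a)$, where $F=a\ln\frac{a+b}a+b\ln\frac{a+b}b$.

In the last two cases, $\inf F=0$ when $a=0$.

The following criterion covers these examples and others. Write $I=\{v:\varphi'_-(v)>0\}=(s^*,\infty)$, where $-\infty\le s^*<0$.

**Proposition B.1.** *If $\varphi$ is differentiable on $I$ and $w=1/\varphi'$ is convex on $I$, then Condition M holds.*

*Proof.* Fix $\theta\ge0$. The function $w$ is positive and non-increasing, so $r=w(\theta)/w(0)\in(0,1]$. For $v\in I$ we have $\theta+rv\ge\min\{v,0\}$, so $\theta+rv\in I$.

Put $D(v)=\varphi(v)-\varphi(\theta+rv)$. For $v\in I\setminus\{0\}$, the derivative $D'(v)$ has the sign of
$$w(\theta+rv)-rw(v)=rv\left[\frac{w(\theta+rv)-w(\theta)}{rv}-\frac{w(v)-w(0)}{v}\right].$$
If $\theta+rv\ge v$, the bracket is non-negative, because chord slopes of a convex function are non-decreasing in both endpoints. Otherwise $v>0$ and $w(\theta+rv)\ge w(v)\ge rw(v)$. In both cases $vD'(v)\ge0$.

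It follows that $D(v)\ge D(0)$ on the closure of $I$, which is (3) for those $v$. So $q=rs$ satisfies (1) whenever $s\le-s^*$. If $s>-s^*$, then $s^*$ is finite and minimizes $\varphi$. Both right sides in (1) are then at least their values at $s=-s^*$, so $q=-rs^*$ works. ∎
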